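# Partial Transfer Learning from a Random Block of the Nuisance: Estimation, Inference, and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract** Partial Transfer Learning (PTL) estimates a treatment effect under high-dimensional confounding by borrowing nuisance coefficients from sources that jointly cover every coordinate. I ask how much of the nuisance has to be borrowed. The target has $n$ observations, $q$ confounders and an $s$-sparse nuisance, and a large source shares each coefficient independently with probability $\pi$. I show that the minimax mean squared error is of order
$$\frac1n+\frac{1-\pi}{1+\pi t}\Big(\frac{t\log q}{n}\Big)^2,\qquad t=\min\Big(s,\frac n{\log q}\Big).$$
Thus about $s^2\log^2q/n$ of the $s$ nonzero coefficients restore the root-$n$ rate. Without any sparsity, every constant random fraction gives risk of order $\log q/n$, whereas a deterministic block covering 99% of the coordinates can leave consistency impossible. A random block is also rate-optimal among all messages of the same length. For isotropic confounders, the factor $\log q$ in the non-sparse rate becomes exactly $\sqrt{\log q}$.

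**Keywords** Partial Transfer Learning; High-Dimensional Confounding; Minimax Rate; Survey Sampling

## 1 Introduction

Transfer Learning is most valuable when the target sample cannot support the intended analysis on its own. Treatment effect estimation with many confounders is such a case, since regularizing the nuisance leaves a bias that the target data cannot measure.

The size of this bias is well understood. The debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) has error $n^{-1/2}+s\log q/n$, and Cai and Guo (2017) showed that this is optimal for unknown designs. Root-$n$ estimation therefore requires $s\lesssim\sqrt n/\log q$. The usual ways around this barrier need a known or sparse treatment equation, as in Javanmard and Montanari (2018), Double/Debiased Machine Learning (DML; Chernozhukov *et al.*, 2018) and Bradic *et al.* (2022). Xie and Huang (2026) treat general linear functionals.

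Auxiliary data offer another route. Li *et al.* (2022) transfer a whole coefficient vector, while He *et al.* (2024) and R. Zhang *et al.* (2024) let each source share a fixed subset of it. For inference, H. Zhang *et al.* (2026) reduce the variance of the debiased Lasso with an external model. Meng and Li (2026) show that sources cannot beat $n^{-1/2}$ when their parameter of interest is unrestricted.

The PTL framework of Qu lets treatment effects differ across datasets and transfers only the nuisance. Each heterogeneous source shares one block of coordinates, and the blocks are taken to be exhaustive. What is left if only one of these sources is available? Plugging in its block changes the number of unknown coefficients by a constant factor, so the answer would seem to be very little.

This is correct for a fixed block and wrong for a random one. The bias of a debiased estimator is a sum of one small term per confounder, and the source makes the terms in its block computable. If the block is a random sample of the coordinates, those terms can be extrapolated to the entire sum.

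Several ingredients are borrowed. The extrapolation is the difference estimator of survey sampling (Horvitz and Thompson, 1952; Cassel *et al.*, 1976). The balancing weights follow Javanmard and Montanari (2014) and Athey *et al.* (2018). Sampling covariates is an idea of Altonji *et al.* (2005), developed by Diegert *et al.* (2026), where it determines which confounders are observed. My lower bounds use the second-moment method as in Cai and Guo (2017), and a decomposition due to Göös *et al.* (2016), in the manner of Coretti *et al.* (2018).

In summary, there are four contributions, all new to my knowledge. First, I find the minimax rate for every sparsity level and shared fraction, including logarithms, with no sparsity in the treatment equation. Second, I give normal confidence intervals for $s=o(\pi n/\log^2q)$, with a variance bound that runs from the DML value to the PTL value. Third, I determine the minimax rate when a source may send any message of $B$ bits. Fourth, I find the different rate that holds for isotropic confounders.

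## 2 Notation and Organization

Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. For a vector $x$ and an index set $A$, the vector $x_A$ equals $x$ on $A$ and zero elsewhere. TV denotes total variation distance. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the model constants $M$ and $\nu$. Throughout,
$$L=\log q,\qquad t=\min(s,n/L),\qquad \lambda=C_0\sqrt{L/n},\qquad \psi(t,\pi)=\frac{1-\pi}{1+\pi t}\Big(\frac{tL}{n}\Big)^2 .$$
The tuning constants $C_0,C_1,C_2$ are sufficiently large, and $c_0,c_1$ are sufficiently small.

Section 3 gives the model. Sections 4, 5 and 6 treat random blocks, communication budgets and isotropic confounders. Section 7 concludes. Conditions and proofs are in the appendix.

## 3 Underlying Model

The target consists of $n$ independent copies of
$$Y=D\rho+X^\top\beta+V,\qquad D=X^\top\gamma+U,\tag{1}$$
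where $D$ is scalar, $X\in\mathbb R^q$, $(D,X)\sim N(0,\boldsymbol\Gamma)$, and $V\sim N(0,\sigma^2)$ is independent of $(D,X)$. The second equation is the regression of $D$ on $X$. In estimators, $Y,D,V$ denote sample vectors and $\mathbf X$ the design matrix.

Fix $M\ge4$. The class $\Theta(s)$ requires that $\sigma^2$ and the eigenvalues of $\boldsymbol\Gamma$ lie in $[1/M,M]$, that $|\rho|\le1$ and $\|\beta\|\le1$, and that $\beta$ has at most $s\ge1$ nonzero entries. The matrix $\boldsymbol\Gamma$ is unknown and $\gamma$ may be dense. Taking $s=q$ removes sparsity altogether.

The shared block $J\subset\{1,\dots,q\}$ is observed. It contains each index independently with known probability $\pi$, independently of the target data. Given $J$, the source is an independent sample of size $N$ from a model in $\Theta(s)$ satisfying
$$\beta^{(1)}_J=\beta_J.\tag{2}$$
Its treatment effect, design and remaining coefficients are arbitrary and may depend on $J$.

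The minimax risk is $R(s,\pi)=\inf_{\hat\rho}\sup\mathbb E(\hat\rho-\rho)^2$. The supremum is over the target parameter, fixed before $J$ is drawn, and over all such sources. The expectation includes $J$.

## 4 PTL on a Random Block

### 4.1. Estimation

The balancing weights solve
$$\min_w\|w\|^2\quad\text{subject to}\quad w^\top D/n=1,\qquad\|\mathbf X^\top w/n\|_\infty\le\lambda,\tag{3}$$
with $w=0$ if the program is infeasible. Write $r=\mathbf X^\top w/n$ for the remaining imbalance.

**Meta-Algorithm-1.1** (Extrapolated Partial Transfer)

1) *Estimate $\beta^{(1)}$ by $b$. If $N\ge\max(n,s^2L^2)$, hard-threshold the source's debiased Lasso at $\tau=C_1\sqrt{L/N}$ (appendix A.2). Otherwise use least squares.*

2) *If $sL\le c_0n$, let $\tilde\beta$ be the nuisance part of the target Lasso of $Y$ on $(D,\mathbf X)$ with penalty $\lambda$. Otherwise let $\tilde\beta=0$.*

3) *Solve (3) and compute*
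$$\hat\rho=\frac{w^\top(Y-\mathbf X\tilde\beta)}n-\frac1\pi\sum_{j\in J}r_j(b_j-\tilde\beta_j).\tag{4}$$

4) *Omit the sum if $\pi t<1/2$. Clip the result to $[-1,1]$.*

### 4.2. Inference

A shared confounder need not be balanced, and dropping its constraint lowers the variance. The next algorithm uses most of the block this way and reserves a small part for extrapolation. Let $\eta=(1-\pi)sL^2/(\pi n)$, and suppose $0<\eta<1$.

**Meta-Algorithm-1.2** (Inference with a Split Block)

1) *Set $\pi_1=\pi\sqrt\eta$ and $\pi_0=(\pi-\pi_1)/(1-\pi_1)$. Put each $j\in J$ in $J_0$ independently with probability $\pi_0/\pi$, and let $J_1=J\setminus J_0$.*

2) *Solve (3) with the balance constraints imposed only for $j\notin J_0$.*

3) *With $b$ and $\tilde\beta$ as above, compute*
$$\hat\rho^*=\frac{w^\top(Y-\mathbf Xb_{J_0}-\mathbf X\tilde\beta_{J_0^c})}n-\frac1{\pi_1}\sum_{j\in J_1}r_j(b_j-\tilde\beta_j).$$

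4) *Report $\widehat{se}=\hat\sigma\|w\|/n$, where $\hat\sigma^2$ is the residual mean square of the target Lasso.*

### 4.3. Remarks

**(R1):** The usual bias bound is $\lambda\|\tilde\beta-\beta\|_1$. Extrapolation replaces it by a centered error with standard deviation at most $\lambda\|\tilde\beta-\beta\|_2\sqrt{(1-\pi)/\pi}$. This change of norm is why sparsity becomes dispensable.

**(R2):** If coordinates are assigned independently and uniformly to $K$ heterogeneous sources, a single source has $\pi=1/K$. There the randomness is an assumption. If a source shares all of $\beta$ and randomizes which part to disclose, it holds by design.

### 4.4. Theorems

Conditions *(C1)–(C4)* in appendix A.1 ask that $q$ be large and that the source be large enough to estimate its own coefficients.

**Theorem 1.1** (Minimax rate on a random block)

Under *(C1)–(C3)*,
$$R(s,\pi)\asymp\frac1n+\psi(t,\pi).\tag{5}$$
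**Meta-Algorithm-1.1** attains the upper bound, which does not need *(C3)*. The lower bound holds even if $\beta_J$ is known exactly.

**Corollary 1** (How much must be shared)

Under *(C1)–(C3)*, let $\pi\le1/2$. The root-$n$ rate is attainable if and only if $1+\pi t\gtrsim t^2L^2/n$. If $s=q$ and $\pi\ge L/n$, then $R(q,\pi)\asymp L/(\pi n)$.

Both statements are read off from (5). For example, when $s=n^{3/4}$, a fraction of order $n^{-1/4}L^2$ is necessary and sufficient.

**Proposition** (A deterministic block does not improve the rate)

Under *(C1)* and *(C4)*, let $J$ be deterministic with $|J^c|\ge q^{1-\nu/2}$. Even with $\beta_J$ known, the minimax risk has the target-only order $1/n+(tL/n)^2$.

**Theorem 1.2** (Asymptotic normality and efficiency gain)

Assume *(C1)*, $0<\pi<1$, $sL/n\to0$, $\eta\to0$ and $nsL/N\to0$. Uniformly over the model,
$$\frac{\hat\rho^*-\rho}{\widehat{se}}\xrightarrow{d}N(0,1),\qquad n\,\widehat{se}^{\,2}\le\frac{\sigma^2}{v(J)}+o_p(1),$$
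where $v(J)=\mathbb V(D\mid X_j,\ j\notin J)$.

Here $v(\emptyset)=\mathbb V(U)$ gives the DML variance, and $v(\{1,\dots,q\})=\mathbb ED^2$ gives the variance that Qu obtains with exhaustive sources.

## 5 PTL under a Communication Budget

Now let the source share all of $\beta$ but send only one message of $B$ bits. The two sites may use common randomness. Let $R_B(s)$ be the minimax risk over all encoders and estimators.

Qu's Empirical Expectation Ratio transmits a single number, but it relies on $\mathbb ED\ne0$ and on the absence of covariate shift. The full vector costs order $sL$ bits. Between these extremes, a source could send any collection of moments, projections or sketches. None of them improves on the rate of the following scheme.

**Meta-Algorithm-2** (Partial Transfer with $B$ Bits)

1) *Set $k=\lfloor B/(C_2L)\rfloor$ and draw $J$ with $\pi=\min(1,k/s)$.*

2) *Send the indices and values of the nonzero entries of $b_J$, with values clipped to $[-1,1]$ and rounded to multiples of $1/q$. If there are more than $2k$ of them, send a failure symbol.*

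3) *Compute (4), omitting the sum if $k=0$ or upon failure. Clip to $[-1,1]$.*

**Theorem 2** (Minimax rate over all messages)

Assume *(C1)*, *(C4)*, $sL^2\le n$ and $N\ge\max(n,s^2L^2)$. For every $B\ge0$,
$$R_B(s)\asymp\frac1n+\frac{1}{1+B/L}\Big(\frac{sL}n\Big)^2.$$
The lower bound holds even if the source knows $\beta$ exactly.

When $sL/\sqrt n\to\infty$, root-$n$ estimation therefore costs order $s^2L^3/n$ bits.

## 6 PTL with Isotropic Confounders

Let $R_{\rm iso}(s,\pi)$ be the minimax risk when $\mathbb V(X)=\mathbf I$ and $\beta_J$ is known exactly. The vector $\gamma$ remains unknown and may be dense.

Shared confounders are now valid instruments, because their direct effects are known and they are independent of the others. Extrapolation is noisy only if $\sum_j\beta_j^2\gamma_j^2$ is large. In that case the large entries of $\beta_J$ point to strong instruments, and the algorithm switches to them. Let $\omega=\max\{1,\sqrt{(1-\pi)L}\}$.

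**Meta-Algorithm-3** (Extrapolation or Instrumentation)

1) *Split the target into three equal folds. On the first, let $\mathcal T$ contain those $j$ for which the sample mean of $X_jD$ or of $X_jY$ exceeds $2\lambda$ in absolute value.*

2) *In each other fold, use the columns indexed by $\mathcal T$ to choose $n'=\lfloor n/6\rfloor$ orthonormal vectors orthogonal to them. Replace the data by their inner products with these vectors, and delete the coordinates $\mathcal T$. Output zero if this is impossible.*

3) *On the second fold, compute $\hat\gamma=\mathbf X^\top D/\|D\|^2$. Set $z_j=\beta_j^2/(6\lambda)^2$, $g_j=z_j\hat\gamma_j1\{j\in J\}$ and $u=g/\|g\|$, with $u=0$ if $g=0$.*

4) *On the third fold, let $\mathcal A=\{(\mathbf Xu)^\top D/n'\ge c_1\sqrt{\pi/\omega}\}$. Output, after clipping to $[-1,1]$,*
$$\hat\rho_1=\frac{D^\top(Y-\mathbf X\beta_J/\pi)}{\|D\|^2}\ \text{ on }\mathcal A^c,\qquad \hat\rho_2=\frac{(\mathbf Xu)^\top(Y-\mathbf X\beta_J)}{(\mathbf Xu)^\top D}\ \text{ on }\mathcal A.$$

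**Theorem 3** (Minimax rate under isotropy)

Under *(C1)*, *(C4)* and $\pi n\ge L^2$,
$$R_{\rm iso}(s,\pi)\asymp\frac1n+\min\Big\{\psi(t,\pi),\ \frac{\sqrt{(1-\pi)L}}{\pi n}\Big\}.$$

For $s=q$ and $\pi\le1/2$, the optimal root mean squared error is thus $(\log q)^{1/4}/\sqrt{\pi n}$, against $(\log q)^{1/2}/\sqrt{\pi n}$ for general designs.

## 7 Discussion

Exhaustive sources do two things in PTL: they reduce variance and they remove regularization bias. The variance bound of Theorem 1.2 improves gradually as the block grows. The bias can already be removed by a vanishing random fraction of the nuisance.

The results concern a scalar treatment, Gaussian data and one-way messages. The stated source sizes are sufficient, and I do not claim they are minimal. The guarantees average over $J$, and the Proposition shows that this averaging cannot be dropped. Whether interaction lowers the cost in Theorem 2 remains open.

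## REFERENCE

[1] Altonji, J., T. Elder, and C. Taber (2005). Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 113, 151-184.

[2] Athey, S., G. Imbens, and S. Wager (2018). Approximate residual balancing. *Journal of the Royal Statistical Society: Series B*, 80, 597-623.

[3] Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37, 1705-1732.

[4] Bradic, J., J. Fan, and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, 50, 615-639.

[5] Cai, T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45, 615-646.

[6] Cassel, C., C. Särndal, and J. Wretman (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63, 615-620.

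[7] Chernozhukov, V., *et al.* (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1-C68.

[8] Coretti, S., Y. Dodis, S. Guo, and J. Steinberger (2018). Random oracles and non-uniformity. *EUROCRYPT*.

[9] Diegert, P., M. Masten, and A. Poirier (2026). An axiomatic approach to comparing sensitivity parameters. *arXiv:2504.21106*.

[10] Göös, M., S. Lovett, R. Meka, T. Watson, and D. Zuckerman (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 1835-1869.

[11] He, Z., Y. Sun, J. Liu, and R. Li (2024). Feature-wise and sample-wise adaptive transfer learning for high-dimensional linear regression. *arXiv:2403.13565*.

[12] Horvitz, D., and D. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 663-685.

[13] Javanmard, A., and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2869-2909.

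[14] Javanmard, A., and A. Montanari (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics*, 46, 2593-2622.

[15] Li, S., T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression. *Journal of the Royal Statistical Society: Series B*, 84, 149-173.

[16] Meng, X., and Y. Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv:2611.14684*.

[17] Qu, X. Partial transfer learning under high-dimensional confounding: Estimation, prediction, and efficiency. Manuscript, Xiamen University.

[18] Raskutti, G., M. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2241-2259.

[19] Xie, J., and D. Huang (2026). Linear functional testing with general loadings in sparse regression. *arXiv:2605.21360*.

[20] Zhang, C.-H., and S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76, 217-242.

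[21] Zhang, H., H. Ye, and H. Li (2026). Bias-aware external-model-assisted inference in high-dimensional regression. *arXiv:2606.15602*.

[22] Zhang, R., Y. Zhang, A. Qu, Z. Zhu, and J. Shen (2024). Covariate-elaborated robust partial information transfer with conditional spike-and-slab prior. *arXiv:2404.03764*.

# APPENDIX

## A Upper Bounds for PTL on a Random Block

### A.1. Condition

Fix $\nu\in(0,1)$.

*(C1):* $L^2\le n\le q$, and $n$ exceeds a constant depending on $M$ and $\nu$.

*(C2):* Either $N\ge\max(n,s^2L^2)$, or $s\ge n/L^2$ and $N\ge2q+4$.

*(C3):* $t^2/(1+\pi t)\le q^{1-\nu}$.

*(C4):* $t^2\le q^{1-\nu}$.

For constant $\pi>0$, *(C3)* holds for some $\nu$ and all large $n$ whenever $q\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

### A.2. Preliminaries

**Lemma 1** Consider a sample of size $n\ge L^2$ from $\Theta(s)$. Each statement below holds with probability at least $1-Cq^{-3}$.

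(a) Give any fixed column of $(D,\mathbf X)$ the role of $D$ in (3), and balance any fixed set of other columns. Let $v$ be the variance of the chosen variable given the balanced ones. Then the program is feasible and $\|w\|^2/n\le1/v+C\lambda$.

(b) If $sL\le c_0n$, the Lasso error $\delta\in\mathbb R^{q+1}$ satisfies $\|\delta\|_1\le Cs\lambda$ and $\|\delta\|^2+\|(D,\mathbf X)\delta\|^2/n\le Cs\lambda^2$.

*Proof.* For (a), let $W$ be the chosen column and $U'$ its population residual on the balanced columns. Then $U'$ is independent of those columns and $v\in[1/M,M]$. By Bernstein's inequality and a union bound, $U'^\top W/n$ and $\|U'\|^2/n$ equal $v+O(\sqrt{L/n})$, and the inner product of $U'/n$ with each balanced column is $O(\sqrt{L/n})$. Hence $nU'/(U'^\top W)$ is feasible and obeys the bound.

Part (b) is the standard Lasso bound (Bickel *et al.*, 2009), with the restricted eigenvalue condition supplied by Raskutti *et al.* (2010). □

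The source's debiased Lasso adds $w_j^\top(\text{Lasso residual})/N$ to the $j$-th Lasso coefficient. Here $w_j$ solves the source version of (3) for column $j$, balancing all other columns. Suppose $N\ge\max(n,s^2L^2)$. By Lemma 1 and Gaussian tails, with probability at least $1-Cq^{-2}$ given $J$, every coordinate has error at most
$$|w_j^\top V^{(1)}|/N+CsL/N\le\tau .$$
On this event the thresholded estimator satisfies
$$|b_j-\beta_j|\le2\tau\,1\{\beta_j\ne0\}\qquad\text{for all }j\in J.\tag{6}$$

### A.3. Theorem

*Proof of the upper bound in Theorem 1.1.* Put $\Delta=\beta-\tilde\beta$ and $S=\operatorname{supp}\beta$. Outside a target event of probability $O(q^{-2})$, program (3) is feasible and
$$\|w\|^2\lesssim n,\qquad\|r\|_\infty\le\lambda,\qquad\|\Delta\|^2\lesssim tL/n,\qquad\|\mathbf X\|^2\lesssim q.$$
When $sL>c_0n$, the third bound follows from $\|\beta\|\le1$. The fourth is the usual Gaussian operator-norm bound, as $q\ge n$. Because of clipping, events of probability $O(q^{-2})$ add $O(1/n)$ to the risk. All moments below are taken off these events.

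If $\pi t<1/2$, then $\psi\asymp(tL/n)^2$. The error is $w^\top V/n+r^\top\Delta$. For $sL\le c_0n$, use $|r^\top\Delta|\le\lambda\|\Delta\|_1\lesssim sL/n$. Otherwise $\psi\asymp1$ and clipping suffices.

If $\pi t\ge1/2$, then $\psi\asymp(1-\pi)tL^2/(\pi n^2)$, and before clipping
$$\hat\rho-\rho=\frac{w^\top V}n+\sum_jr_j\Delta_j\Big(1-\frac{1\{j\in J\}}\pi\Big)-\frac1\pi\sum_{j\in J}r_j(b_j-\beta_j).\tag{7}$$
The first term has second moment $O(1/n)$, since $w$ is independent of $V$. Given the target data, the second is centered with variance
$$\frac{1-\pi}\pi\sum_jr_j^2\Delta_j^2\le\frac{1-\pi}\pi\lambda^2\|\Delta\|^2\lesssim\psi .$$

Under (6), the third term is at most $2\lambda\tau|J\cap S|/\pi$ in absolute value. Its second moment is at most
$$4\lambda^2\tau^2\Big(s^2+s\frac{1-\pi}\pi\Big)\lesssim\frac{s^2L^2}{nN}+\frac{(1-\pi)sL^2}{\pi nN}\lesssim\frac1n+\psi,$$
because $N\ge\max(n,s^2L^2)$ implies $s/N\le t/n$.

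In the least squares case, given $J$, $b$ is unbiased with covariance at most $M^2\mathbf I/(N-q-2)$. Also $\|r\|^2\le\|\mathbf X\|^2\|w\|^2/n^2\lesssim q/n$. The third term therefore has second moment
$$\lesssim\frac{\mathbb E\|r_J\|^2}{\pi^2N}\lesssim\frac1{\pi n}=\frac1n+\frac{1-\pi}{\pi n}\lesssim\frac1n+\psi,$$
where the last step uses $t\ge n/L^2$. □

*Proof of Theorem 1.2.* Each index lies in $J_0$ with probability $\pi_0$. Given $J_0$, the set $J_1$ is a Bernoulli$(\pi_1)$ sample of $J_0^c$, and $(1-\pi_0)(1-\pi_1)=1-\pi$. With probability tending to one,
$$\hat\rho^*-\rho=\frac{w^\top V}n+\sum_{j\notin J_0}r_j\Delta_j\Big(1-\frac{1\{j\in J_1\}}{\pi_1}\Big)-\frac1{\pi_1}\sum_{j\in J_1}r_j(b_j-\beta_j)-\frac{w^\top\mathbf X(b-\beta)_{J_0}}n .$$
The last three terms are $o_p(n^{-1/2})$, for the following reasons.

- Averaging over $J_1$ and then $J_0$, the second term has second moment at most $\lambda^2\|\Delta\|^2(1-\pi)/\pi_1\lesssim\sqrt\eta/n$.
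- By (6), the third is $O_p(\lambda\tau s)=O_p(sL/\sqrt{nN})$, and $s^2L^2/N\to0$.
- Since $(b,J_0)$ is independent of $\mathbf X$, Cauchy–Schwarz and (6) make the fourth $O_p(\sqrt{sL/N})$.

Given the design and $J_0$, the first term is exactly $N(0,\sigma^2\|w\|^2/n^2)$. The constraint $w^\top D=n$ gives $\|w\|/n\ge1/\|D\|$, which is of order $n^{-1/2}$. Lemma 1(b) gives $\hat\sigma/\sigma\to1$ in probability. Normality follows.

By Lemma 1(a), $\|w\|^2/n\le1/v(J_0)+o_p(1)$. Let $g$ be the population coefficient of $D$ on the confounders outside $J_0$, so that $\|g\|\le M$. Then
$$0\le v(J)-v(J_0)\le M\|g_{J_1}\|^2 .$$
The right side has expectation at most $M^3\pi_1\to0$, which proves the variance bound. All bounds are uniform over the model. □

## B Lower Bounds

### B.1. Construction

Testing $\rho=\pm c/\sqrt n$ with $\beta=0$ and $\boldsymbol\Gamma=\mathbf I$ gives the term $1/n$ in every theorem. Since $L^2\le n$, this also covers bounded $t$. Rounding $t$ down to an even integer then changes the rates only by constants.

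Let $a^2=\nu L/(128n)$, so $ta^2\le1/128$. Let $m\le t/2$ be a positive even integer. Under hypothesis $\pm$, draw labels $e\in\{-1,1\}^t$ uniformly subject to $\sum_ie_i=\pm m$. Independently, draw distinct positions $Z_1,\dots,Z_t$ from a law specified in each proof. Set $\beta_{Z_i}=a$ and $\xi_{Z_i}=ae_i$, with all other entries zero, and take $\sigma=1$. I call each pair $(Z_i,e_i)$ a signal. Two designs are used.

- **Design I:** $D\sim N(0,1)$ and $X=\xi D+\zeta$ with independent $\zeta\sim N(0,\mathbf I)$. The effect is $\rho=\mp ma^2$. Since $\xi^\top\beta=\pm ma^2$, both hypotheses give $Y=\beta^\top\zeta+V$.
- **Design II:** $X\sim N(0,\mathbf I)$ and $D=X^\top\xi+U$ with independent $U\sim N(0,1)$. The effect is $\rho=\mp ma^2/(1+ta^2)$.

Both lie in $\Theta(s)$, because $\|\beta\|=\|\xi\|\le1/2$. If the observations under the two hypotheses have TV at most $1/2$, Le Cam's inequality gives
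$$\text{risk}\gtrsim m^2a^4\asymp m^2L^2/n^2.\tag{8}$$
Revealing further variables can only increase TV.

**Lemma 2** (Hidden signals) Let $\mathbf P$ be a random $q\times2$ matrix whose rows have squared norm at most $2a^2$ and vanish outside a random set $E$ of size $\ell\le t$. Suppose $\mathbb P(E\supset A)\le u^{|A|}$ for every set $A$. Fix a symmetric $2\times2$ matrix $\mathbf G$ with $\|\mathbf G\|\le1$. Let $\mu_{\mathbf P}$ be the law of $n$ independent centered Gaussian vectors with covariance
$$\begin{pmatrix}\mathbf I_2&\mathbf P^\top\\ \mathbf P&\mathbf I_q+\mathbf{PGP}^\top\end{pmatrix}.$$
Then $\chi^2(\mathbb E\mu_{\mathbf P},\mu_{\mathbf 0})\le\exp(\ell uq^{\nu/4})-1$.

*Proof.* The covariance is $\mathbf I+\mathbf A$, where
$$\mathbf A=\mathbf{FCF}^\top,\qquad\mathbf F=\operatorname{diag}(\mathbf I_2,\mathbf P),\qquad\mathbf C=\begin{pmatrix}\mathbf 0&\mathbf I\\ \mathbf I&\mathbf G\end{pmatrix},\qquad\|\mathbf A\|<1.$$
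Let primes denote an independent copy, and put $\mathbf K=\mathbf P^\top\mathbf P'$. Gaussian integration and Sylvester's determinant identity give
$$\int\frac{d\mu_{\mathbf P}\,d\mu_{\mathbf P'}}{d\mu_{\mathbf 0}}=\det(\mathbf I-\mathbf{AA}')^{-n/2}=\det\left[\mathbf I_4-\begin{pmatrix}\mathbf K&\mathbf{KGK}^\top\\ \mathbf{GK}&\mathbf K^\top+\mathbf{GKGK}^\top\end{pmatrix}\right]^{-n/2}.$$
Now $\|\mathbf K\|\le x:=2a^2|E\cap E'|\le1/64$, so the block matrix has norm at most $4x$. The integral is therefore at most
$$(1-4x)^{-2n}\le e^{16nx}=z^{|E\cap E'|},\qquad z=q^{\nu/4}.$$
Given $E$, the expectation of the right side is
$$\sum_{A\subset E}(z-1)^{|A|}\,\mathbb P(E'\supset A)\le(1+zu)^\ell\le e^{\ell zu}.\qquad\square$$

**Lemma 3** (Revealed labels) For a fixed $I\subset\{1,\dots,t\}$ of size $k<t$, put $h=t-k$. The laws of the labels $(e_i)_{i\in I}$ under the two hypotheses have TV at most $Cm\sqrt{k/(th)}$.

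*Proof.* Assume $k\ge1$. The number of positive labels in $I$ is sufficient. When there are $P\in[t/4,3t/4]$ positives in total, its hypergeometric mass function is
$$f_P(x)=\frac{\operatorname{Bin}(x;k,p)\operatorname{Bin}(P-x;h,p)}{\operatorname{Bin}(P;t,p)},\qquad p=P/t.$$
Stirling's formula gives $f_P\le C\sqrt{t/(kh)}$.

The ratio $f_{P+1}/f_P$ is monotone, so $\mathrm{TV}(f_P,f_{P+1})$ is the largest difference between the distribution functions. Flipping a uniformly chosen negative label shows that this difference at $x$ is $f_P(x)(k-x)/(t-P)\le C\sqrt{k/(th)}$. The hypotheses are $m$ such steps apart. □

**Lemma 4** (Reduction for Design I) Reveal some signals, occupying a set $F$. Suppose that, conditionally under each hypothesis, the remaining $\ell$ signals occupy a set $E$ with $\mathbb P(E\supset A)\le u^{|A|}$ for all $A$. If $\ell uq^{\nu/4}=o(1)$, the two conditional laws of the target data have TV $o(1)$.

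*Proof.* Apply the invertible map
$$(D,Y,X)\mapsto\Big(D,\ \frac{Y-\beta_F^\top(X-\xi_FD)}{\sqrt{1+\ell a^2}},\ X-\xi_FD\Big)=\Big(D,\ \frac{\beta_E^\top\zeta+V}{\sqrt{1+\ell a^2}},\ \xi_ED+\zeta\Big).$$
The map is the same under both hypotheses. Its output has the form in Lemma 2, with $\mathbf P=(\xi_E,\ \beta_E/\sqrt{1+\ell a^2})$ and $\mathbf G=\operatorname{diag}(1,0)$. Both conditional laws are thus within $o(1)$ of $\mu_{\mathbf 0}$. □

### B.2. Theorem

*Proof of the lower bound in Theorem 1.1.* Let $x^2=(1-\pi)t^2/(1+\pi t)$, so that $\psi=x^2L^2/n^2$. If $x$ is bounded, then $\psi\lesssim1/n$. Assume therefore that $x$ exceeds a large constant. This forces $(1-\pi)t$ to be large: $x^2\le2(1-\pi)t$ if $\pi\ge1/2$, and $x\le2(1-\pi)t$ otherwise. Choose an even $m\in[cx/2,cx]$ with $c$ small.

Use Design I with uniformly random distinct positions. Give the source the parameters $\beta^{(1)}=\beta_J$, $\rho^{(1)}=0$, identity covariance and unit noise variance. Reveal $J$, the set $I=\{i:Z_i\in J\}$, and the positions $(Z_i)_{i\in I}$. These variables are independent of the labels and determine the law of the source data.

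Put $k=|I|$ and $h=t-k$. Then $k\sim\operatorname{Bin}(t,\pi)$ and $|J^c|-h\sim\operatorname{Bin}(q-t,1-\pi)$. By Markov's and Chebyshev's inequalities, with probability at least $0.9$,
$$k\le20\pi t,\qquad\tfrac12(1-\pi)t\le h\le2(1-\pi)t,\qquad|J^c|-h\ge\tfrac14(1-\pi)q.\tag{9}$$
On (9), Lemma 3 couples the labels in $I$ to agree except with probability
$$Cm\sqrt{k/(th)}\le Cc\sqrt{\pi t/(1+\pi t)}\le0.1.$$

When they agree, the signals outside $J$ include exactly $m$ more positives under $+$ than under $-$. Their configuration can therefore be generated in two stages. First place $h-m$ signals uniformly in $J^c$, with the same labels under both hypotheses, and reveal them. Then place the remaining $m$, all labeled $\pm1$ according to the hypothesis, uniformly among the unused indices of $J^c$.

Lemma 4 applies with $\ell=m$ and $u=4m/((1-\pi)q)$, because *(C3)* gives
$$\ell uq^{\nu/4}\le\frac{4c^2t^2}{1+\pi t}\,q^{\nu/4-1}=o(1).$$
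The total TV is at most $0.2+o(1)$, and (8) gives risk $\gtrsim\psi$. □

*Proof of the Proposition.* Use Design I with all $t$ positions uniform in $J^c$ and $m\asymp t$. Then $\beta_J=0$ under both hypotheses. Lemma 4 applies with $F=\emptyset$, $\ell=t$ and $u=t/|J^c|$, since $\ell uq^{\nu/4}\le q^{-\nu/4}$. Now use (8). The target-only estimator in appendix A.3 gives the matching upper bound. □

## C PTL under a Communication Budget

*Proof of Theorem 2, upper bound.* An index and its rounded value cost $O(L)$ bits, so the message fits the budget. Rounding adds at most $1/q\lesssim\sqrt{L/\max(n,s^2L^2)}$ to the error of each nonzero entry in (6). The bounds on (7) are therefore unchanged.

For $k\ge1$, those bounds show that successful transmissions contribute $O(1/n+(sL/n)^2/k)$ to the risk. Under (6), failure requires $|J\cap S|>2k$. This event is independent of the target and has probability at most $1/k$ by Chebyshev's inequality. Upon failure the conditional risk is $O(1/n+(sL/n)^2)$, so failures contribute no more than the same order. For $k=0$, the target-only bound is the claim. □

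*Proof of Theorem 2, lower bound.* Here $t\asymp s$. Take $t$ disjoint bins of $Q=\lfloor q/t\rfloor$ indices each, and let $Z_i$ be independent and uniform in bin $i$. By *(C4)*, $\log Q\asymp L$. Use Design I for the target. Give the source $\beta^{(1)}=\beta$, zero treatment effect, identity covariance and unit noise variance.

Condition on the source's design and noise and on all randomization. The message is then a function of $Z$, and it splits the $Q^t$ position vectors into at most $2^B$ classes.

*Step 1: refine the classes.* This is the decomposition of Göös *et al.* (2016). Let $u=Q^{-(1-\nu/4)}$. While the remainder $\mathcal C$ of a class has at least $Q^t2^{-B}/10$ elements, choose an inclusion-maximal $I\subset\{1,\dots,t\}$ such that some value of $(Z_i)_{i\in I}$ has frequency at least $u^{|I|}$ in $\mathcal C$. The empty set qualifies, so such an $I$ exists. Remove the elements with that value as one piece.

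The leftovers have total probability at most $0.1$. Within a piece, maximality implies that any prescribed values of $j$ further positions have probability at most $u^j$. Counting the elements of the piece gives
$$Q^{t-|I|}\ge u^{|I|}|\mathcal C|\ge u^{|I|}Q^t2^{-B}/10 .$$
Hence $Q^{\nu|I|/4}\le10\cdot2^B$, and $|I|\le k_0:=C(1+B/L)$.

*Step 2: compare the hypotheses on a piece.* If $k_0>t/2$, the claimed rate is $O(1/n+sL^2/n^2)=O(1/n)$. Otherwise $t/\sqrt{k_0}\ge\sqrt{2t}$ is large, and I choose an even $m\asymp ct/\sqrt{k_0}$ with $c$ small.

Reveal the piece, which determines the message and is independent of the labels. By Lemma 3, the labels in $I$ can be coupled to agree except with probability $0.1$. Reveal them as well. The set $E=\{Z_i:i\notin I\}$ satisfies $\mathbb P(E\supset A)\le u^{|A|}$ by Step 1, and
$$tuq^{\nu/4}\le2t^2q^{\nu/2-1}=o(1).$$
Lemma 4 bounds the total TV by $0.2+o(1)$. By (8), the risk is $\gtrsim s^2L^2/(n^2k_0)$. □

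## D PTL with Isotropic Confounders

*Proof of Theorem 3, upper bound.* The proof in appendix A.3, with $b_J=\beta_J$, gives $1/n+\psi$. Since
$$\frac{\omega}{\pi n}\lesssim\frac1n+\frac{\sqrt{(1-\pi)L}}{\pi n},$$
it suffices to show that **Meta-Algorithm-3** has risk $O(\omega/(\pi n))$.

*Step 1: screening.* With probability $1-O(q^{-2})$, the first-fold means are all within $\lambda$ of $\gamma_j$ and $\beta_j+\rho\gamma_j$. These two vectors have bounded norm, so $|\mathcal T|\lesssim n/L$. Outside $\mathcal T$ we have $|\gamma_j|\le3\lambda$ and $|\beta_j|\le6\lambda$.

The columns in $\mathcal T$ are independent of the other columns and of $U,V$. Each projected fold therefore consists of $n'$ independent observations from (1) with $\mathcal T$ deleted. None of this involves $J$. Condition on the first fold, so that
$$0\le z_j\le1,\qquad\sum_jz_j\le(6\lambda)^{-2}.$$
Define $H=\sum_jz_j\gamma_j^2$.

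*Step 2: the two estimators.* Given $J$, the error $\hat\rho_1-\rho$ is the least squares slope of $X^\top f+V$ on $D$, where $f=\beta-\beta_J/\pi$. It has mean $\gamma^\top f/\mathbb V(D)$ and variance $O((1+\|f\|^2)/n)$. Averaging over $J$,
$$\mathbb E(\hat\rho_1-\rho)^2\lesssim\frac1{\pi n}+\frac{1-\pi}\pi\sum_j\beta_j^2\gamma_j^2\lesssim\frac{1+(1-\pi)LH}{\pi n}.$$

For $\hat\rho_2$, the vector $\mathbf Xu$ is independent of $\mathbf X\beta_{J^c}+V$ given $(J,u)$. Their inner product, divided by $n'$, has second moment $O(1/n)$. By the definition of $\mathcal A$,
$$\mathbb E\big[(\hat\rho_2-\rho)^21_{\mathcal A}\big]\lesssim\omega/(\pi n).$$
If $H\le1/\omega$, these two bounds finish the proof. If $H>1/\omega$, clipping reduces the claim to $\mathbb P(\mathcal A^c)\lesssim\omega/(\pi n)$.

*Step 3: strength of the instrument.* Suppose $H>1/\omega$, and let $H_J=\sum_{j\in J}z_j\gamma_j^2$. Its summands are at most $9\lambda^2$. Chernoff's bounds give
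$$H_J\ge\frac\pi{2\omega},\qquad\sum_{j\in J}z_j\le\frac{2\pi}{(6\lambda)^2},$$
except with probability $2\exp(-c\pi n/L^{3/2})\le2\exp(-c(\pi n)^{1/4})\lesssim1/(\pi n)$. This uses $\omega\le\sqrt L$ and $\pi n\ge L^2$.

On the second fold, $\|D\|^2\gtrsim n$ except with probability $e^{-cn}$. Given such $D$, the estimator $\hat\gamma$ is Gaussian with mean $\gamma/\mathbb V(D)$ and covariance at most $C\mathbf I/n$. Condition on $J$ and $D$, and apply Chebyshev's inequality twice.

- The variable $g^\top\gamma$ has mean $H_J/\mathbb V(D)$ and variance $O(H_J/n)$. Thus $g^\top\gamma\gtrsim H_J$ except with probability $O(\omega/(\pi n))$.
- The variable $\|g-\mathbb Eg\|^2$ has mean $O(\pi/L)$ and variance $O(\pi/(nL))$. Thus it is $O(\pi/\omega)$ except with probability $O(1/(\pi n))$.

Also $\|\mathbb Eg\|^2\lesssim H_J$. On these events $\|g\|^2\lesssim H_J$, and so
$$u^\top\gamma\ge c\sqrt{H_J}\ge2c_1\sqrt{\pi/\omega}.$$
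On the third fold, $(\mathbf Xu)^\top D/n'$ has mean $u^\top\gamma$ and variance $O(1/n)$. One more application of Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\lesssim\omega/(\pi n)$. □

*Proof of Theorem 3, lower bound.* Assume $\pi<1$, and let $t_1=n/\sqrt{(1-\pi)L^3}$. Since $\pi t_1\ge1$,
$$\psi(t_1,\pi)\asymp\frac{\sqrt{(1-\pi)L}}{\pi n}.$$
The function $\psi$ increases in its first argument. After replacing $t$ by $\min(t,t_1)$, it therefore suffices to prove risk $\gtrsim\psi(t,\pi)$.

Follow appendix B.2 with Design II, up to and including (9) and the coupling of the labels in $I$. Now reveal only the signals inside $J$, which occupy a set $F$. The other $h$ occupy a uniform subset $E$ of $J^c$. Write $\rho=\mp\delta$ with $\delta=ma^2/(1+ta^2)$, and let $y=\sum_{i\in I}e_i$. The pair
$$D'=D-X^\top\xi_F=X^\top\xi_E+U,\qquad Y'=Y-\rho D-X^\top\beta_F=X^\top\beta_E+V$$
has covariance
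$$\mathbf S_\pm=\begin{pmatrix}v&g_\pm\\g_\pm&v\end{pmatrix}\succeq\mathbf I,\qquad v=1+ha^2,\qquad g_\pm=a^2(\pm m-y).$$
This matrix does not depend on the hidden positions.

Whiten the pair by $\mathbf S_\pm^{-1/2}$. Apply Lemma 2 with $\mathbf P=(\xi_E,\beta_E)\mathbf S_\pm^{-1/2}$, $\mathbf G=\mathbf 0$, $\ell=h$ and $u=h/|J^c|$. By (9) and *(C4)*,
$$\ell uq^{\nu/4}\le8t^2q^{\nu/4-1}=o(1).$$
Up to TV $o(1)$, I may therefore take $(D',Y')$ to be independent of $X$ under each hypothesis.

In the resulting two Gaussian models, $(X,D)$ has the same law, and
$$Y\mid X,D\sim N\Big(X^\top\beta_F\mp\delta X^\top\xi_F+\big(g_\pm/v\mp\delta\big)D',\ \ v-g_\pm^2/v\Big).$$
The coefficients of $X^\top\xi_F$ differ by $2\delta$, and this variable has variance $ka^2$. The coefficients of $D'$ differ by at most $2\delta ka^2$. The variances lie in $[1,2]$ and differ by $4a^4m|y|/v\le8\delta ka^2$.

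Since $ka^2\le1$, the Kullback–Leibler divergence over $n$ observations is at most
$$Cn\delta^2ka^2\le Cc^2na^6(1-\pi)t^2\le Cc^2,$$
using $m\le cx$, $k\le20\pi t$ and $t\le t_1$. For small $c$, Pinsker's inequality bounds the total TV by $1/2$. Then (8) gives risk $\gtrsim\psi(t,\pi)$. □
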